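# Approximately Optimal Query Routing Reduces to Distributed Shortest Paths

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Social Query Model (SQM) of Banerjee and Basu, one routing policy is optimal for all $n$ nodes at once. Their distributed algorithm approximates this policy in $n$ rounds. Its error bound is vacuous once the horizon $1/(1-\lambda)$ reaches $n$, where $\lambda<1$ is the largest probability that a query survives a hop. We give a randomized algorithm with $O(\log n)$-bit messages that attains additive error $\epsilon$ at every node for the price of $\mathrm{polylog}(nH/\epsilon)$ distributed shortest path computations, where $H$ is a known upper bound on the horizon. For polynomially bounded $H$ and $1/\epsilon$, the problem can therefore be solved in $\tilde O(\min\{H,\sqrt n\})$ rounds on networks of polylogarithmic diameter. We prove that this is optimal up to polylogarithmic factors when $\epsilon<1/16$. The algorithm applies to deterministic Markov decision processes with bounded rewards and arc-dependent discounts. For SQMs it also attains relative error $\epsilon$, given a lower bound on the nonzero rewards and survival probabilities.

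## 1. INTRODUCTION

In decentralized search, a query passes from neighbor to neighbor until some node answers or drops it. Banerjee and Basu [2] introduced the Social Query Model (SQM) to describe this process when nodes differ in expertise and responsiveness. They proved that a single deterministic policy maximizes every node's probability of receiving a correct answer. Since no node sees the whole network, the policy has to be computed by exchanging messages, and the basic cost is the number of communication rounds.

The algorithm of [2, Theorem 4] runs $n$ rounds of value iteration, with error bound $4\lambda^{n+1}/(1-\lambda)$. Here $\lambda<1$ is the largest probability that a query survives a hop. The bound is at least $1$ when $1/(1-\lambda)\ge n$, and one reliable relay is enough to cause this. Given $H\ge 1/(1-\lambda)$, value iteration guarantees error $\epsilon$ after $O(H\log(H/\epsilon))$ iterations, which can be far more than $n$. The algorithms that avoid polynomial dependence on $H$ [12, 15, 16] are centralized. To our knowledge, no algorithm with $o(n)$ rounds of short messages was known for $H\ge n$, even on networks of logarithmic diameter.

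In this paper, we reduce the problem to shortest paths. We assume synchronous two-way links, $O(\log n)$-bit messages, free local computation, and common knowledge of $n$, $H$ and $\epsilon$. Let $D$ be the hop diameter, and let $T\ge\sqrt n+D$ bound the rounds needed for directed single-source shortest paths with nonnegative weights. Our randomized algorithm finds a policy within $\epsilon$ of optimal at every node in $T\cdot\mathrm{polylog}(nH/\epsilon)$ rounds. With known shortest path algorithms, this is

$$\Big(\sqrt n+D+\min\big\{\sqrt n\,D^{1/4},\ n^{2/5+o(1)}D^{2/5}\big\}\Big)\cdot\mathrm{polylog}(nH/\epsilon).$$

If all nonzero rewards and survival probabilities are at least $2^{-b}$, a further factor $\mathrm{polylog}(b)$ gives every node a $(1-\epsilon)$ fraction of its optimum. We also prove lower bounds. For polynomially bounded parameters and $\epsilon<1/16$, they determine both round complexities, up to polylogarithmic factors, on networks of polylogarithmic diameter. This is the small-world setting that motivates the SQM.

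Section 2 recalls the SQM and fixes the communication model. Section 3 develops the algorithm, and Section 4 gives the lower bounds. Section 5 discusses related work and the origin of the techniques, and Section 6 concludes. All proofs are in the Appendix.

## 2. THE SOCIAL QUERY MODEL

Let $V=\{1,\dots,n\}$ be the nodes, and let $N_i$ be the nodes to which $i$ may forward a query. The model of [2] has four ingredients:

(i) **Expertise**: node $i$ answers with probability $e_i$, and otherwise forwards.

(ii) **Correctness**: an answer given by $i$ is correct with probability $w_i$.

(iii) **Response Rate**: node $j\in N_i$ accepts a query from $i$ with probability $r_{ij}$.

(iv) **Policy**: node $i$ draws the recipient from a distribution $\pi^i$ on $N_i$.

Under a policy $\Pi=(\pi^i)$, the probabilities of obtaining a correct answer satisfy

$$P_\Pi(i)=w_ie_i+(1-e_i)\sum_{j\in N_i}\pi^i_j\,r_{ij}\,P_\Pi(j).$$

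As in [2], we assume $\lambda=\max_{i,j}(1-e_i)r_{ij}<1$. We fix $H\ge\max\{2,1/(1-\lambda)\}$.

It is convenient to work with a *deterministic Markov decision process* (DMDP). This is a set $E$ of arcs on $V$, with loops allowed, at most one arc per ordered pair, and at least one arc leaving each node. Arc $a$ has a reward $c_a\in[-1,1]$ and a discount $\gamma_a\in[0,1-1/H]$. A deterministic policy $\Pi$ picks an arc $a=(i,j)$ at each node $i$, and its payoff solves $P_\Pi(i)=c_a+\gamma_aP_\Pi(j)$. The SQM is the case

$$c_{(i,j)}=w_ie_i,\qquad \gamma_{(i,j)}=(1-e_i)r_{ij},$$

where a node with $N_i=\emptyset$ receives a loop of reward $w_ie_i$ and discount $0$.

The operator

$$(\mathcal Lu)_i=\max_{a=(i,j)\in E}\ (c_a+\gamma_au_j)$$

is monotone and is a contraction in the sup-norm. Its fixed point $P^*$ is the payoff of a deterministic policy and dominates the payoff of every policy [2, 18]. Hence, if $P_\Pi\ge P^*-\epsilon$, no coalition can raise any node's payoff by more than $\epsilon$. Such a $\Pi$ is an approximate social policy in the sense of [2].

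We count rounds in the CONGEST model. The network is a connected undirected graph on $V$ with hop diameter $D$, and every arc other than a loop lies along a link. In each round, a link carries $O(\log n)$ bits in each direction. A node initially knows its identifier, $n$, $H$, $\epsilon$, and the rewards and discounts of its outgoing arcs. It must output its own choice of arc. Local computation is not charged.

We put $N=nH/\epsilon$, and $\tilde O$ hides factors polylogarithmic in $N$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$, for any prescribed constant $c$.

Let $T\ge\sqrt n+D$ be a number of rounds that suffices, w.h.p., for exact directed single-source shortest paths with polynomially bounded nonnegative integer weights, on all networks with $O(n)$ nodes and diameter $O(D)$. Up to factors $\mathrm{polylog}(n)$, one may take

$$T=\sqrt n\,D^{1/4}+D\quad\text{[6]}\qquad\text{or}\qquad T=\sqrt n+D+n^{2/5+o(1)}D^{2/5}\quad\text{[5, 19]}.$$

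We also use the following result of Ashvinkumar et al.

**Proposition 1 ([1, Lemmas 4 and 5])** *Let $G$ be a directed graph with polynomially bounded nonnegative integer weights, whose underlying undirected graph is the network. Each of the following takes $T\cdot\mathrm{polylog}(n)$ rounds w.h.p.*

*(i) Given a positive integer $d$, remove a random set of arcs so that any two nodes in one strongly connected component of the remainder are within distance $d$ in $G$, in both directions. An arc of weight $x$ is removed with probability $O(x\log^2 n/d+n^{-8})$.*

*(ii) Compute polynomially bounded labels $k_i$ such that $k_i=k_j$ exactly when $i$ and $j$ are in the same strongly connected component, and $k_i>k_j$ for every arc $(i,j)$ between different components.*

## 3. ANALYSIS AND ALGORITHMS

We maintain an upper estimate of $P^*$ and repeatedly shrink its error by a factor $1-1/O(\log^2n)$, which does not depend on $H$. We first turn one such improvement into a problem about integer arc weights, and then solve that problem with shortest path computations.

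### 3.1 Improving an Upper Estimate

Call $u$ a *$\Delta$-estimate* if $\mathcal Lu\le u$ and $u\le P^*+\Delta$. The first condition implies $u\ge P^*$, by iterating $\mathcal L$.

Let $M$ be the least power of two with $M\ge H$. Let $\rho=\Theta(\log^2n)$, $\rho\ge24$, be the integer from Lemma 2 below, and put $B=100\rho M$. Given a $\Delta$-estimate $u$, set $\eta=\Delta/(10B)$. For an arc $a=(i,j)$, define its *slack*, *loss* and *length* by

$$s_a=u_i-c_a-\gamma_au_j\ge0,\qquad \theta_a=\lceil 2M(1-\gamma_a)\rceil,\qquad \ell_a=\theta_a+\lfloor s_a/\eta\rfloor. \tag{3.1}$$

Thus $1\le\theta_a\le\min\{\ell_a,2M\}$. Walks may repeat arcs and may be empty. For a walk $W$, the sums $\theta(W)$ and $\ell(W)$ count arcs with multiplicity.

**Definition 1** A *witness* for node $i$ is a walk $W$ from $i$ with $\theta(W)\ge M$ and $\ell(W)\le B$. It is *strong* if $\theta(W)\ge2M$ and $\ell(W)\le24M$.

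A witness accumulates a constant amount of discounting and little slack. It therefore shows that the error at $i$ is already well below $\Delta$. At all other nodes we need to lower the estimate.

**Definition 2** A *correction* is a vector $z\in\{0,\dots,2M\}^V$ such that

(i) $z_i\le\max\{0,\ z_j+\ell_a-2\theta_a\}$ for every arc $a=(i,j)$, and

(ii) every node $i$ with $z_i<M$ has a witness.

**Lemma 1** *If $u$ is a $\Delta$-estimate and $z$ is a correction, then $u-\eta z$ is a $\big(1-\frac1{1000\rho}\big)\Delta$-estimate.*

### 3.2 Computing a Correction

An arc with $\ell_a>6M$ satisfies condition (i) for every $z\in\{0,\dots,2M\}^V$. We discard such arcs in this subsection, so that all integers have $O(\log N)$ bits. For a constant $\kappa\in\{2,25\}$, we give each arc the *weight*

$$\omega_a=\ell_a-\kappa\theta_a\ \ge\ -2\kappa M .$$

Weights can be negative, and so can cycles. A *potential* for an arc set $A$ is an integer vector $\phi$ with $\phi_i\le\omega_a+\phi_j$ for all $a=(i,j)\in A$. For $Z\subseteq V$, we write $A-Z$ for the arcs of $A$ with both ends outside $Z$. The next lemma puts the known tools in the form we need.

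**Lemma 2** *There is an integer $\rho=\Theta(\log^2n)$, $\rho\ge24$, such that the following take $\tilde O(T)$ rounds w.h.p., for any arc set $A$ and integer data of $O(\log N)$ bits.*

*(a) Given any weights $\omega$, a potential for $A$, and $y\in(\mathbb Z\cup\{\infty\})^V$, compute at every node $i$ the minimum of $\omega(W)+y_{\mathrm{end}(W)}$ over walks $W$ in $A$ from $i$.*

*(b) Given a scale $d$, sample $A'\subseteq A$, together with nonnegative integer labels $k_i$ for $(V,A')$ as in Proposition 1(ii). Any two nodes in one strongly connected component of $(V,A')$ are joined, in both directions, by walks in $A$ of length at most $d$. Each fixed walk in $A$ of length at most $24d$ has, with probability at least $1/2$, at most $\rho$ steps outside $A'$.*

We call the components in (b) *clusters*. Let $q$ be a sufficiently large constant multiple of $\log N$.

**Definition 3** A *cover at scale $d$* consists of independent samples $E_1,\dots,E_q\subseteq E$ at scale $d$, a set $Z\subseteq V$, and a potential $\phi^p$ for each $E_p-Z$. A walk is *covered* if, for some $p$, at most $\rho$ of its steps lie outside $E_p$.

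A walk of length at most $24d$ that is chosen independently of the samples is covered with probability at least $1-2^{-q}$. Given a cover, an arc set $A\subseteq E-Z$ and an integer vector $y$, define

$$\mathrm{Relax}(A,y)_i=\min\{\omega(W)+y_{\mathrm{end}(W)}:\ W\text{ is a covered walk in }A\text{ from }i\}.$$

This vector can be computed in $\tilde O(T)$ rounds. For each $p$, alternate $\rho+1$ applications of Lemma 2(a) to $A\cap E_p$ with $\rho$ simultaneous updates $y_i\leftarrow\min\{y_i,\min_{a=(i,j)\in A}(\omega_a+y_j)\}$. Then take the minimum over $p$.

We build covers from small scales to large ones, following Fischer et al. [9]. Their construction assumes that there are no negative cycles. Ours places a cluster in $Z$ whenever the construction fails there.

1. At scale $1$, take $E_p=\emptyset$, $\phi^p=0$ and $Z=\emptyset$. Every walk of length at most $24$ is then covered.
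2. For $d=2,4,\dots,M$, let $Z^-$ be the set from scale $d/2$, and do the following.

   (a) Draw fresh samples $E_1,\dots,E_q$ at scale $d$. Call a cluster *clean* if it is disjoint from $Z^-$.

   (b) For each $p$, let $A_p$ consist of the arcs of $E_p$ inside clean clusters. Compute $y^p=\mathrm{Relax}(A_p,0)$ using the cover at scale $d/2$.

   (c) *Accept* a clean cluster of $E_p$ if $y^p\ge-\kappa d$ on it and $y^p$ is a potential for the arcs of $E_p$ inside it.

   (d) Let $Z$ be the union, over all $p$, of the clusters not accepted. Put $\phi^p_i=y^p_i-3\kappa Mk_i$, using the labels of $E_p$.

**Lemma 3** *In $\tilde O(T)$ rounds, this procedure w.h.p. returns a cover at scale $M$ with two properties.*

*(a) Every walk in $E_p-Z$ that stays in one cluster of $E_p$ has weight at least $-\kappa M$.*

*(b) For every $i\in Z$ there is a nonempty closed walk $C$ with $\ell(C)\le2\kappa\theta(C)$, each node of which can be reached from $i$ by a walk of length at most $2M$.*

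A cover alone does not identify witnesses. A walk of very negative weight may start with a long stretch of large slack, and discounting makes everything after that stretch irrelevant. This can happen even in an acyclic graph.

We deal with this by merging blocks of consecutive labels in pairs, and deleting a node as soon as it starts a walk of weight below $-\kappa M$ within its block. A merge can make walks only a constant factor more negative. As a result, the walk that causes a deletion always begins with a witness. The procedure uses $\kappa=25$.

1. Compute a cover by Lemma 3.
2. For each $p$, start with $Y_p=Z$. Let $2^L$ exceed all labels of $E_p$, where $L=O(\log n)$. For $t=1,\dots,L$:

   (a) Let $A$ consist of the arcs $(i,j)\in E_p-Y_p$ with $\lfloor k_i/2^t\rfloor=\lfloor k_j/2^t\rfloor$.

   (b) Using Lemma 2(a) with $\phi^p$, add to $Y_p$ every node that starts a walk in $A$ of weight less than $-\kappa M$.
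3. Put $Y=\bigcup_pY_p$ and $y=\mathrm{Relax}(E-Y,0)$. Return the set $X$ of nodes $i$ that have $y_i<-\kappa M$ or can reach $Y$ by a walk of length at most $24M$.

**Lemma 4** *This procedure takes $\tilde O(T)$ rounds. W.h.p., $X$ contains every node that has a strong witness, and every node of $X$ has a witness of length at most $B-6M$.*

Once the arcs leaving $X$ are removed, finding a correction is an ordinary shortest path problem, which a second cover solves exactly.

**Lemma 5** *A correction can be computed in $\tilde O(T)$ rounds w.h.p.*

### 3.3 Computing the Policy

The full algorithm is as follows.

1. Set $u_i\leftarrow H$ for all $i$, and $\Delta\leftarrow2H$.
2. While $\Delta>\epsilon/H$:

   (a) Form the losses and lengths (3.1), and compute a correction $z$.

   (b) Set $u\leftarrow u-\eta z$ and $\Delta\leftarrow\big(1-\frac1{1000\rho}\big)\Delta$.
3. Each node $i$ chooses an arc $a=(i,j)$ that maximizes $c_a+\gamma_au_j$.

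When $H\le T$, we replace step 2 by value iteration. This gives our main result.

**Theorem 1** *Let $0<\epsilon<1$. For every DMDP with rewards in $[-1,1]$ and discounts in $[0,1-1/H]$, and in particular every SQM with $\lambda\le1-1/H$, the nodes can compute in*

$$\min\{H,T\}\cdot\mathrm{polylog}(nH/\epsilon)$$

*CONGEST rounds a deterministic policy $\Pi$ and estimates $u_i$ such that, w.h.p., for all $i$,*

$$P_\Pi(i)\ge P^*_i-\epsilon\qquad\text{and}\qquad P^*_i\le u_i\le P^*_i+\epsilon .$$

A node far from every expert may have an exponentially small optimum, and then an additive guarantee says little. Rescaling the payoffs removes this weakness.

**Theorem 2** *Let $0<\epsilon<1$, and consider an SQM with $\lambda\le1-1/H$. Suppose the nodes know $b\ge1$ such that all nonzero values $w_ie_i$ and $(1-e_i)r_{ij}$ are at least $2^{-b}$. In $T\cdot\mathrm{polylog}(nHb/\epsilon)$ rounds they can compute a deterministic policy $\Pi$ such that, w.h.p., $P_\Pi(i)\ge(1-\epsilon)P^*_i$ for all $i$.*

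## 4. LOWER BOUNDS

We now show that the polynomial terms in these bounds are necessary on networks of small diameter. The lower bounds hold even if the nodes know the topology and output only their forwarding choices.

**Theorem 3** *Let $n$ be large. Consider randomized CONGEST algorithms that output a deterministic policy for an $n$-node SQM and succeed with probability at least $2/3$.*

*(i) For $H\ge8$, additive error $\epsilon<1/16$ requires $\Omega(\min\{H,\sqrt n/\log n\})$ rounds on some network of diameter $O(\log n)$.*

*(ii) Relative error $\epsilon\le1/2$ requires $\Omega(\sqrt n/\log n)$ rounds on some network of diameter $O(\log n)$, even when $H=2$ and $b\le n$.*

*(iii) For $6\le D\le n$, the tasks in (i) and (ii) require $\Omega(\min\{H,D\})$ and $\Omega(D)$ rounds, respectively, on some network of diameter at most $D$.*

Suppose that $H$, $b$ and $1/\epsilon$ are polynomially bounded and $\epsilon<1/16$. On networks of polylogarithmic diameter, the round complexity is then $\tilde\Theta(\min\{H,\sqrt n\})$ for additive error and $\tilde\Theta(\sqrt n)$ for relative error. For larger diameters, the upper and lower bounds agree up to a factor $n^{o(1)}$ when $D\le n^{1/4}$ or $D\ge n^{2/3}$.

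When payoff estimates are also required, the reduction to shortest paths has a converse at every diameter.

**Proposition 2** *Exact directed single-source distances with weights in $\{0,\dots,U\}$, $U\le n^{O(1)}$, can be obtained with $O(1)$ extra rounds from the estimates of Theorem 1 for one SQM on the same network, with $H=n^2(U+1)$ and $\epsilon=1/(5H)$.*

## 5. APPLICATIONS AND RELATED WORK

The closest earlier result is Theorem 4 of Banerjee and Basu [2]. In the centralized setting, Madani, Thorup and Zwick [16] solve DMDPs with $m$ arcs and a common discount exactly in $O(mn)$ time. Karczmarz [15] handles arc-dependent discounts in $\tilde O(mn+n^{3/2}m^{3/4})$ expected time. Jiang et al. [12] solve two-sparse linear programs, which include DMDPs, to high accuracy in $\tilde O(m+n^{1.5})$ time. These papers do not give sublinear round bounds. Locality lower bounds for distributed dynamic programming, in the spirit of Theorem 3(iii), appear in [20].

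Several of our tools come from work on negative-weight shortest paths. Reweighting by potentials is due to Johnson [13]. Bernstein, Nanongkai and Wulff-Nilsen [3] combined it with directed low-diameter decompositions, and introduced the argument that closes a negative walk by a short return path. Ashvinkumar et al. [1] made the decompositions distributed. Fischer et al. [9] introduced the bottom-up scheme with independent samples at each scale, of which Lemma 3 is an adaptation. These algorithms need not go on once a negative cycle is present, whereas we have to make progress at all nodes regardless. Our additions are the reduction from discounted payoffs to corrections, the treatment of failed clusters, and the pruning in Lemma 4.

The truncated inequality in Definition 2 resembles the progress measures used for energy games [4]. The final greedy step is analyzed as in [21], and the rescaling in Theorem 2 is a rounded form of the relabeling used for generalized flows [11]. The lower bound network and its simulation argument come from [7, 8, 17]; we supply the encoding as an SQM.

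The reduction also applies to parallel computation. Each of its steps is a call to Lemma 2 or a simple operation over incident arcs. Substituting the parallel subroutines of [1], [9, Section 2.2] and [19, Theorem 1.1] gives the guarantee of Theorem 1 with $\tilde O(m)$ work and $n^{1/2+o(1)}\,\mathrm{polylog}(N)$ depth, assuming unit-cost arithmetic.

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that an approximate social policy costs only $\mathrm{polylog}(nH/\epsilon)$ distributed shortest path computations. For polynomially bounded parameters and polylogarithmic diameter, this replaces the $n$ rounds of [2] by $\tilde O(\sqrt n)$ and remains accurate at long horizons. In that setting, the better of our algorithm and value iteration is optimal up to polylogarithmic factors.

The result has limits. The logarithmic factors are large, and we make no claim about practical speed. Unlike value iteration, the algorithm needs randomness and network-wide coordination. It does not improve on [2] when $\lambda$ is constant and the target error is exponentially small. We leave open the round complexity of finding an exactly optimal policy, and that of multicast routing.

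## APPENDIX

We may assume that $n$ exceeds any fixed constant, by simulating dummy nodes. A run makes $\tilde O(1)$ calls to the cited subroutines. If $\log N\le n$, this number is polynomial in $n$, so all calls succeed w.h.p. If $\log N>n$, then $n=\tilde O(1)$, and one node can collect the input of each call and execute it without error. (For a decomposition it resamples until the diameter condition holds, which at most doubles the removal probabilities.) We therefore treat these subroutines as correct.

Every other probabilistic claim below says that a walk, chosen independently of a family of samples, is covered by that family. A run involves $N^{O(1)}$ such claims, and each fails with probability at most $2^{-q}$. By the choice of $q$, all of them hold w.h.p.

### Proof of Lemma 1

Put $u'=u-\eta z$. The condition $\mathcal Lu'\le u'$ says that $\eta z_i\le s_a+\gamma_a\eta z_j$ for every arc $a=(i,j)$. This is clear if $z_i=0$. Otherwise, Definition 2(i) and $z_j\le2M$ give

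$$\eta z_i\le\eta z_j+s_a-\eta\theta_a\le\eta z_j+s_a-2M\eta(1-\gamma_a)\le s_a+\gamma_a\eta z_j .$$

Now let $g=u-P^*$, so that $0\le g\le\Delta$. If $z_i\ge M$, then

$$u'_i-P^*_i\le\Delta-\eta M=\Big(1-\frac1{1000\rho}\Big)\Delta .$$

If $z_i<M$, let $W$ be a witness for $i$. Every arc $a=(j,j')$ satisfies $P^*_j\ge c_a+\gamma_aP^*_{j'}$, and hence $g_j\le s_a+\gamma_ag_{j'}$. We have $s_a\le\eta\ell_a$, because $\theta_a\ge1$. We also have $\theta_a\le3M(1-\gamma_a)$, because $M(1-\gamma_a)\ge1$, and so $\gamma_a\le\exp(-\theta_a/(3M))$. Chaining these inequalities along $W$ gives

$$u'_i-P^*_i\le g_i\le\eta\,\ell(W)+\Delta\exp\Big(-\frac{\theta(W)}{3M}\Big)\le\big(0.1+\exp(-1/3)\big)\Delta<0.82\,\Delta .$$

This is below the required bound. □

### Proof of Lemma 2

Build a breadth-first spanning tree of the network, and let each node $i$ simulate a twin $i'$. Take the non-loop arcs of $A$. Add the arcs $(i,i')$, and add a copy of the tree on the twins, directed toward its root. The resulting directed graph has $2n$ nodes and undirected diameter at most $2D+2$, and the network simulates it with constant overhead. No walk returns from a twin to an original node. Hence distances and strongly connected components among the original nodes are those of $A$, and the cited algorithms apply to any arc set.

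(a) Let $\phi$ be the potential. The weights $\bar\omega_a=\omega_a+\phi_j-\phi_i$ are nonnegative on $A$, so loops can be ignored. A walk $W$ from $i$ to $j$ satisfies

$$\omega(W)+y_j=\phi_i+\bar\omega(W)+(y_j-\phi_j).$$

Give $(j,j')$ the weight $y_j-\phi_j$, plus a common shift that makes these weights nonnegative. Represent $\infty$ by a sufficiently large integer, and give the tree arcs weight $0$. The required minima are read off from the distances to the root, which form one single-source problem in the reversed graph.

Bit scaling [10] reduces weights of $O(\log N)$ bits to $O(\log N)$ calls with weights $O(n)$. Reveal one more bit of the weights at a time, and reweight by twice the previous distances. The new weights are nonnegative and the new distances are less than $2n$, so the weights can be truncated at $2n$.

(b) Put $Q=n^{10}$. Apply Proposition 1(i) with diameter parameter $Q$ and weights $\min\{\lceil Q\ell_a/d\rceil,Q+1\}$, giving the auxiliary arcs weight $1$. Let $A'$ consist of the surviving arcs of $A$ and all loops of $A$, and label it by Proposition 1(ii). A path of rounded weight at most $Q$ has length at most $d$, which proves the claim about components.

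For an absolute constant $c_0\ge1$, arc $a$ is removed with probability at most $c_0(\ell_a\log^2n/d+n^{-8})$. Call $a$ *tiny* if $\ell_a\log^2n/d\le n^{-8}$. There are at most $n^2$ arcs, so the probability that some tiny arc is removed is at most $2c_0n^{-6}\le1/4$.

On a walk of length at most $24d$, the expected number of steps on removed arcs that are not tiny is at most $48c_0\log^2n$. Take $\rho=\lceil192c_0\log^2n\rceil$. By Markov's inequality, this number exceeds $\rho$ with probability at most $1/4$. □

### Proof of Lemma 3

There are $O(\log M)$ scales, each with $q$ samples and $q$ calls to Relax. The conditions in step 2(c) are checked locally. A violation, or a node of $Z^-$, is announced to its whole cluster by Lemma 2(a), applied to the arcs inside clusters with zero weights. The total is $\tilde O(T)$ rounds.

We first check that $\phi^p$ is a potential for $E_p-Z$ at every scale. Both ends of an arc $a=(i,j)\in E_p-Z$ lie in accepted clusters, where $-\kappa M\le y^p\le0$. If they lie in the same cluster, the inequality was verified in step 2(c). Otherwise $k_i\ge k_j+1$, and

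$$\phi^p_i-\phi^p_j\le\kappa M-3\kappa M\le\omega_a .$$

A walk in $E_p$ from $i$ to $j$ inside an accepted cluster has weight at least $y^p_i-y^p_j\ge-\kappa M$. This proves (a).

We prove (b) by induction on the scale, with $2d$ in place of $2M$. At scale $1$ the set $Z$ is empty. At scale $d$, call a cluster of $E_p$ *bad* if it contains a walk $W$ in $E_p$ with $\omega(W)\le0$ and $\ell(W)\ge d$.

Consider a cluster that is not bad. It contains no closed walk in $E_p$ of negative weight, since repeating one would make the cluster bad. For each of its nodes $i$, fix a minimum-weight walk $W_i$ from $i$ among the walks in $E_p$ inside the cluster. The empty walk is allowed, so $\omega(W_i)\le0$. Therefore $\ell(W_i)<d$ and $\omega(W_i)\ge-\kappa\,\ell(W_i)\ge-\kappa d$.

The choice of $W_i$ depends on $E_p$, but not on the samples at scale $d/2$. So $W_i$ is covered by those samples w.h.p. If the cluster is also clean, then $y^p_i=\omega(W_i)$ at each of its nodes. Exact minimum walk weights form a potential, so the cluster is accepted.

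Thus every $i\in Z$ lies in a cluster that is bad or not clean. If the cluster is not clean, then $i$ reaches $Z^-$ within length $d$. Induction gives a closed walk whose nodes are all within length $d+2(d/2)=2d$ of $i$.

If the cluster is bad, take the walk $W$ from the definition and close it by a return walk of length at most $d$. The resulting closed walk $C$ satisfies

$$\ell(C)\le\ell(W)+d\le2\ell(W)\le2\kappa\theta(W)\le2\kappa\theta(C).$$

The nodes of $W$ are within length $d$ of $i$, and those of the return walk are within $2d$. □

### Proof of Lemma 4

We begin with two observations about a walk $W$.

**(O1)** *If $\theta(W)\ge2M$ and $\ell(W)\le\alpha\theta(W)$, then $W$ has a subwalk of loss at least $2M$ and length at most $6\alpha M$.*

Cut $W$ into consecutive pieces, ending a piece as soon as its loss reaches $2M$, and attach any remainder to the last piece. Since $\theta_a\le2M$, every piece has loss in $[2M,6M)$. By averaging, some piece has length at most $\alpha$ times its loss.

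**(O2)** *If $\omega(W)<-\kappa M$ and every suffix of $W$ has weight at least $-\alpha\kappa M$, then $W$ has a prefix of loss at least $M$ and length at most $(\alpha+3)\kappa M$.*

Since $\omega(W)\ge-\kappa\theta(W)$, we have $\theta(W)>M$. Write $W=W'W''$, where $W'$ is the shortest prefix of loss at least $M$. Then $\theta(W')<3M$ and $\omega(W')=\omega(W)-\omega(W'')<\alpha\kappa M$. Hence $\ell(W')=\omega(W')+\kappa\theta(W')\le(\alpha+3)\kappa M$.

The procedure makes $\tilde O(1)$ calls to Lemma 2, which gives the round bound. Recall that $\kappa=25$. We show that each step selects only nodes that have witnesses.

*Step 1.* Let $i\in Z$, and take $C$ from Lemma 3(b). Repeat $C$ until its loss is at least $2M$, and apply (O1) with $\alpha=50$. The resulting subwalk starts within length $2M$ of $i$. So $i$ has a witness of length at most $302M$.

*Step 2.* Fix $p$. After stage $t$, the following invariant holds: every walk in $E_p-Y_p$ on which $\lfloor k_i/2^t\rfloor$ is constant has weight at least $-\kappa M$. For $t=0$ this is Lemma 3(a). For $t\ge1$ it holds because the first node of every offending walk has just been added to $Y_p$.

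Suppose that $i$ is added at stage $t$ because of a walk $W$. Labels do not increase along arcs of $E_p$, so $\lfloor k_j/2^{t-1}\rfloor$ changes at most once as $j$ runs along $W$. Each suffix of $W$ therefore consists of at most two walks to which the invariant for stage $t-1$ applies, and at most one further arc. Its weight is at least $-4\kappa M$. By (O2), $i$ has a witness of length at most $7\kappa M=175M$.

Consequently, every node of $Y$ has a witness of length at most $302M$. By the invariant for $t=L$, every walk in any $E_p-Y$ has weight at least $-\kappa M$.

*Step 3.* A node within length $24M$ of $Y$ has a witness of length at most $326M$. If $y_i<-\kappa M$, then $i$ starts a covered walk $W$ in $E-Y$ with $\omega(W)<-\kappa M$. For a suitable $p$, each suffix of $W$ consists of at most $\rho+1$ walks in $E_p-Y$ and at most $\rho$ further arcs. Its weight is at least $-(3\rho+1)\kappa M$. By (O2), $i$ has a witness of length at most $(75\rho+100)M$. Since $\rho\ge24$, both bounds are at most $B-6M$.

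It remains to show that $X$ contains every node with a strong witness. Before sampling, fix one strong witness $W_i$ for each such node $i$. W.h.p. all of these walks are covered. If $W_i$ visits $Y$, then $i$ is within length $24M$ of $Y$. Otherwise $W_i$ lies in $E-Y$, and

$$y_i\le\omega(W_i)\le24M-50M<-\kappa M .$$

In both cases $i\in X$. □

### Proof of Lemma 5

Compute $X$ by Lemma 4, and let $E'$ consist of the arcs whose tails are outside $X$. Then

$$\text{no walk }W\text{ in }E'\text{ has both }\theta(W)\ge2M\text{ and }\ell(W)\le4\theta(W). \tag{A.1}$$

Indeed, by (O1) such a walk would contain a strong witness. Its first node would lie in $X$, but no arc of $E'$ leaves $X$. Applying (A.1) to repetitions of a closed walk shows that every nonempty closed walk $C$ in $E'$ has $\ell(C)>4\theta(C)$.

Now take $\kappa=2$, and apply Lemma 3 to $E'$ with fresh randomness. By part (b) of that lemma, $Z=\emptyset$ w.h.p. Put $y_i=0$ for $i\in X$ and $y_i=2M$ otherwise. Since $E'$ has no negative closed walk, the minimum

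$$y^*_i=\min\{\omega(W)+y_{\mathrm{end}(W)}:\ W\text{ is a walk in }E'\text{ from }i\}$$

is attained. Fix a minimizer $W_i$ before the new samples are drawn.

Comparison with the empty walk gives $\omega(W_i)\le2M$, that is, $\ell(W_i)\le2\theta(W_i)+2M$. If $\theta(W_i)\ge2M$, this contradicts (A.1). Hence $\theta(W_i)<2M$ and $\ell(W_i)<6M$. So w.h.p. every $W_i$ is covered, and $\mathrm{Relax}(E',y)=y^*$.

Output $z_i=\max\{0,y^*_i\}$, which lies in $\{0,\dots,2M\}$. On $X$ we have $z_i=0$, so Definition 2(i) holds for the arcs leaving $X$. For $a=(i,j)\in E'$, it follows from $y^*_i\le\omega_a+y^*_j\le\omega_a+z_j$.

For Definition 2(ii), suppose that $z_i<M$. If $W_i$ ends in $X$, append the witness given by Lemma 4. The total length is at most $B$, so this is a witness for $i$. Otherwise $\omega(W_i)+2M<M$. Since $\ell_a\ge\theta_a$, we have $\omega(W_i)\ge-\theta(W_i)$, and so $\theta(W_i)>M$. Then $W_i$ is itself a witness. □

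### Proof of Theorem 1

We have $|P^*_i|\le H$ and $c_a+\gamma_aH\le H$, so the initial vector is a $2H$-estimate. By Lemmas 1 and 5, step 2 ends after $O(\rho\log(2H/\epsilon))$ iterations of $\tilde O(T)$ rounds each. At that point, w.h.p.,

$$P^*\le u\le P^*+\epsilon/H. \tag{A.2}$$

The numbers $u_j$ are never transmitted. All nodes know the sequence of values $\eta$, so a node recovers the estimates of its neighbors exactly from their integers $z_j$. The tail of each arc then computes (3.1). It sends $\theta_a$ and $\ell_a$ to the head, or reports that the arc is discarded.

If $H\le T$, start from the same vector and repeatedly apply $\mathcal L$, rounding up to multiples of $\delta=\epsilon/(2H^2)$. The iterates stay above $P^*$, and an error bound $x$ becomes $(1-1/H)x+\delta$. Thus (A.2) holds after $O(H\log(2H/\epsilon))$ iterations, each of which exchanges numbers of $O(\log N)$ bits.

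Finally, let $a=(i,j)$ be the arc chosen by $i$. By (A.2) and monotonicity,

$$c_a+\gamma_au_j=(\mathcal Lu)_i\ge P^*_i\ge u_i-\epsilon/H .$$

Hence the nonnegative vector $x=u-P_\Pi$ satisfies $x_i\le\epsilon/H+(1-1/H)x_j$. Taking the maximum over $i$ gives $x\le\epsilon$, so $P_\Pi\ge u-\epsilon\ge P^*-\epsilon$. □

### Proof of Theorem 2

Write $C_i=w_ie_i$. Put $K=\max\{\lceil H\rceil,2n\}$ and $\beta=1-1/K$, so that $\gamma_a\le\beta$ for all $a$. For $\gamma_a>0$ and $C_i>0$, define nonnegative integers $f_a$ and $t_i$ by

$$\beta^{f_a+2}<\gamma_a\le\beta^{f_a+1},\qquad \beta^{t_i+1}<C_i\le\beta^{t_i}.$$

These integers are at most $Kb$. Put $t_i=\infty$ if $C_i=0$. By Lemma 2(a), with $N$ replaced by $nKb/\epsilon$, compute

$$d_i=\min_W\big(f(W)+t_{\mathrm{end}(W)}\big),$$

where $W$ ranges over the walks from $i$ whose arcs have positive discount. Let $V_+=\{i:d_i<\infty\}$. Nodes outside $V_+$ have payoff $0$ under every policy.

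For $i\in V_+$, put $\mu_i=\beta^{d_i}$. The minimum defining $d_i$ is attained by a simple path, ending at some node $j$. Following this path shows that $P^*_i$ is at least $C_j$ times the product of the discounts on the path. Hence

$$P^*_i\ge\beta^{d_i+2(n-1)+1}\ge\mu_i\beta^K\ge\mu_i/4 .$$

Define a new DMDP on the same arcs. For $a=(i,j)$, let $c'_a=C_i/\mu_i$ if $i\in V_+$, and let $\gamma'_a=\gamma_a\mu_j/\mu_i$ if $i,j\in V_+$. All other rewards and discounts are $0$. From $d_i\le t_i$ we get $c'_a\le1$. When $\gamma'_a>0$, from $d_i\le f_a+d_j$ we get $\gamma'_a\le\beta^{f_a+1+d_j-d_i}\le\beta$. Each node computes these quantities from the integers $d_j$ of its neighbors.

For any deterministic policy $\Pi$, the vector equal to $P_\Pi(i)/\mu_i$ on $V_+$ and to $0$ elsewhere solves the payoff equations of the new DMDP. Apply Theorem 1 to this DMDP, with horizon bound $K$ and error $\epsilon/4$. On $V_+$, the resulting policy satisfies

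$$P_\Pi(i)\ge P^*_i-\epsilon\mu_i/4\ge(1-\epsilon)P^*_i .$$

Outside $V_+$ both payoffs are $0$. □

### Proof of Theorem 3

*The network.* Let $h\ge4$ be a power of two with $h\le\sqrt n/\log n$, and put $\Gamma=\lfloor n/h\rfloor-2$. Take $\Gamma$ disjoint paths, each with $h$ nodes at positions $0,\dots,h-1$. Add a complete binary tree whose leaves have positions $0,\dots,h-1$ from left to right. Link each leaf to all path nodes at its position. An internal tree node has the position of its leftmost leaf. Attach extra nodes to the root, at position $0$, until there are $n$ nodes. The diameter is $O(\log n)$.

*The SQM.* Let $o$ be the leftmost leaf and $o'$ its parent. Given $I,J\subseteq\{1,\dots,\Gamma\}$ and $\gamma\in(0,1)$, choose the parameters as follows.

- The response rate from $o$ to the first node of each path in $I$ is $\gamma$.
- The response rate from each path node to the next is $\gamma$.
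- The last node of each path has expertise $1$. Its correctness is $1$ if the path is in $J$, and $0$ otherwise.
- Node $o'$ has expertise and correctness $1$, and $r_{oo'}=\gamma^h/4$.
- All other parameters are $0$.

Forwarding to $o'$ gives $o$ the payoff $\gamma^h/4$. If $I\cap J\ne\emptyset$, then $P^*_o=\gamma^h$. If $I\cap J=\emptyset$, every other choice gives $o$ the payoff $0$.

For (i), take the largest admissible $h\le H$ and put $\gamma=1-1/h$. Then $\lambda\le1-1/H$ and $\gamma^h\ge1/4$. For (ii), take the largest admissible $h$ and put $\gamma=1/2$, so that $H=2$ and $b=h+2$ are valid. In both cases, a policy of the required accuracy forwards from $o$ to $o'$ exactly when $I$ and $J$ are disjoint.

*The simulation.* Suppose that an algorithm uses $R\le h/2$ rounds. Alice holds $I$, Bob holds $J$, and they share the random bits. After $s$ rounds, Alice will know the states of all nodes at positions at most $h-2-s$, and Bob those at positions at least $s+1$. This holds for $s=0$.

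To simulate round $s+1\le R$, Alice lacks only the messages sent from positions at least $h-1-s$ to positions at most $h-3-s$. Bob knows the senders' states, because $h-1-s\ge s+1$. Only tree links join positions that differ by more than one. At most $\log_2h$ tree links, one per level, cross any given threshold between positions. So Bob sends $O(\log^2n)$ bits. Symmetrically, Alice sends the messages from positions at most $s$ to positions at least $s+2$.

After $R$ rounds Alice knows the output of $o$. The players have thus decided disjointness with $O(R\log^2n)$ bits. Randomized protocols for disjointness need $\Omega(\Gamma)$ bits [14], and $\Gamma=\Omega(\sqrt n\log n)$. Hence every algorithm has $R>h/2$ or $R=\Omega(\sqrt n/\log n)$. This proves (i) and (ii).

For (iii), keep only $o$, $o'$ and one path, whose first node is linked to $o$. Attach the extra nodes to $o'$, and let $I=\{1\}$. For additive error take $h=\min\{\lfloor H\rfloor,D-2\}$ and $\gamma=1-1/h$. For relative error take $h=D-2$ and $\gamma=1/2$. The diameter is at most $h+2\le D$. The correct choice at $o$ depends on the correctness parameter of a node $h$ hops away. With fewer than $h$ rounds, the output of $o$ has the same distribution for both values of that parameter. It therefore cannot be correct with probability $2/3$ in both cases. □

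### Proof of Proposition 2

After reversing the arcs, the task is to find the distance from each node to a target $o$, under weights $x_a\in\{0,\dots,U\}$. Put $\beta=1-1/H$. Let $e_o=w_o=1$, and let all other expertise levels be $0$. Give arc $a$ the response rate $\beta^{nx_a+1}$, and set all other response rates to $0$. Then $\lambda\le1-1/H$.

If $i$ cannot reach $o$, then $P^*_i=0$. Otherwise $P^*_i=\beta^{m_i}$, where $m_i$ is the minimum of $n\,x(W)+|W|$ over simple paths $W$ from $i$ to $o$. Since $|W|<n$, the distance from $i$ to $o$ equals $\lfloor m_i/n\rfloor$, and $m_i\le H$.

The numbers $0,\beta^H,\beta^{H-1},\dots,\beta^0$ are pairwise at least $1/(4H)$ apart, because $\beta^H\ge1/4$. An estimate in $[P^*_i,\ P^*_i+1/(5H)]$ therefore determines $P^*_i$, and with it the distance. □
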